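# Efficient Learning of Competitive Threshold Models Triples the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Tong use linear programming to learn competitive threshold models whose parameters have $Q$ decimal digits. Their program does not control the number of digits in its solution. We determine how many digits an efficient learner needs. For $S\ge2$ cascades, and data generated by a $Q$-digit model, it is NP-hard to find a model with zero training error and at most $3Q+2\log_{10}S-O(\log Q)$ digits. This holds on a known star graph with fully observed diffusions. A polynomial-time algorithm matches the bound up to an additive term that is doubly logarithmic in the input size. About $2Q$ digits suffice for one cascade, and we trace the difference to the tie-breaking rule.

## 1 Introduction

In a competitive threshold model, several cascades spread through one network. A node joins the cascade that influences it most, among those that reach their thresholds [Borodin et al., 2010]. Wang and Tong [2022] assume that all weights and thresholds have $Q$ decimal digits. They build $Q$ into a neural network that simulates the model, obtain a sample bound proportional to $Q$, and perform empirical risk minimization (ERM) by linear programming. A solution of that program need not have $Q$ digits, so it need not lie in the class for which the bound was proved. We ask how close to $Q$ digits any polynomial-time learner can stay.

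**Motivation and related works.** Linear programming for a single cascade goes back to Narasimhan et al. [2015]. There each node is a halfspace with margin about $10^{-Q}$. Boosting [Freund, 1995] or randomized rounding [Raghavan and Thompson, 1987] then gives a hypothesis with about $2Q$ digits. Such quadratic losses are known to be necessary on instances that have no sparser solution [Mirrokni et al., 2017; Grønlund et al., 2019]. In our setting a small solution is promised, so the obstacle must be computational.

The closest hardness result is that of Pitt and Valiant [1988] on properly learning threshold functions with Boolean weights. Amaldi and Kann [1998] rule out almost-polynomial approximation factors for sparse solutions of linear systems, under a quasi-polynomial hardness assumption. Bhaskara et al. [2015] study sparse approximate solutions of nonnegative systems. No hardness result for a single cascade can give our bound, because our bound exceeds what is efficiently achievable for one cascade.

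**Contribution.** Logarithms are decimal unless marked otherwise.

- **Lower bound.** It is NP-hard to fit data from a $Q$-digit model using $3Q+2\log S-O(\log Q)$ digits (Theorem 1). In terms of integer weights, total weight $W$ must grow to $S^2W^3/\mathrm{polylog}\,W$.
- **Matching algorithm.** For $K$ samples on $N$ nodes, $3Q+2\log S+\log\ln(8SNK)+6$ digits suffice (Theorem 2). Both bounds carry over to PAC learning (Theorem 4).
- **Matching both phases.** The program of Wang and Tong also reproduces the intermediate phase of each step. For that task, if zero thresholds are allowed, no constant multiple of $Q$ suffices unless $\mathrm{P}=\mathrm{NP}$ (Theorem 3).

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Competitive linear threshold model

Consider a directed graph with $N$ nodes and $M$ edges, and cascades $1,\dots,S$. For each cascade $s$, a node $v$ has a threshold $\theta_v^s\in[0,1]$ and nonnegative weights $w_v^s$ on its in-neighbors, with total at most one. We write $w_v^s(A)$ for the weight of a set $A$, and drop $v$ when it is clear.

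Initially, disjoint seed sets are active for the respective cascades. In each step, an inactive node computes $\zeta^s=w^s(A_s)$, where $A_s$ is the set of its $s$-active in-neighbors.

- **Phase 1.** Cascade $s$ *passes* if $\zeta^s\ge\theta^s$.
- **Phase 2.** If some cascade passes, the node permanently joins the passing cascade with the largest $\zeta^s$. If several attain that value, there is a *tie*, and the smallest index wins.

A model *has $Q$ digits* if all its parameters are multiples of $10^{-Q}$.

### 2.2 Learning settings

A sample records the seeds and the status of every node after both phases of each of $N$ steps. As in [Wang and Tong, 2022], the loss on a sample is the number of wrong node–cascade indicators in the final status, divided by $2NS$. The generalization loss is its expectation over the seed distribution.

**Definition 1.** A model *fits* a set $D$ of $K$ samples if it has zero loss on each of them. It *generates* $D$ if it produces every recorded status, in both phases.

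The learner is given $Q$ and the graph. If the graph is unknown, our algorithm can use the complete graph. Our lower bounds hold even when the hypothesis may use any graph on the given nodes.

## 3 Precision analysis

Put $W=10^Q$. A threshold comparison can be given a margin by moving the threshold. A tie has no margin, and phase 2 has no threshold to move. The remaining option is to shrink each cascade slightly relative to the previous one. Strict comparisons between large sums limit the total shrinkage to about $1/W$, which is $1/(SW)$ per cascade.

A tie between sums of size $1/W$ must therefore be represented to relative accuracy $1/(SW)$. Rounding a diffuse fractional solution to that accuracy takes $(SW)^2$ grid units per weight $1/W$, or $S^2W^3$ units in total. To make this a lower bound, we first construct constraints for which every approximate solution that can be found efficiently is diffuse.

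### 3.1 Hard constraint systems

**Definition 2.** A *link system* consists of registers and a list of links.

- Each register $u$ takes a *label* $x_u$, a binary string of prescribed length.
- A *link* $e=(u,v,f,g)$ has distinct registers $u,v$ and Boolean circuits $f,g$ of equal output length. It is satisfied if $f(x_u)=g(x_v)$.
- The *width* is the largest label length or output length.

A *$k$-mixture* $\mu$ assigns to each register a probability distribution $\mu_u$ on at most $k$ labels. Its error on $e$ is the total variation distance between the two image distributions:
$$\mathrm{err}_\mu(e)=\mathrm{TV}\big(f(\mu_u),g(\mu_v)\big).$$

Mixtures are a weighted relative of the list assignments studied, for constant list size, by Barto and Kozik [2022] and Guruswami et al. [2024]. We need lists much longer than the number of registers. We also need to tolerate errors, because samples will enforce links only approximately.

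**Lemma 1.** *There are absolute constants $c,d$ such that, for every constant $C$, the following problem is NP-hard. The input is a link system with $R$ registers, each in at most $d$ links, and of width $O_C(\log R)$. The task is to distinguish two cases:*

- *(Yes) Some labeling satisfies all links.*
- *(No) Every $R^C$-mixture $\mu$ has $\sum_e\mathrm{err}_\mu(e)\ge R/(\log_2R)^c$.*

*The number $R$ may be assumed to exceed any given constant.*

The proof commits to a PCP with a hash tree, as in [Merkle, 1987; Kilian, 1992]. Lossless expanders take the place of cryptographic hashing. The construction is then composed with itself once, in the spirit of [Arora and Safra, 1998].

### 3.2 Hard sample sets

Fix a system from Lemma 1 and $S\ge2$. The graph is a star. It has a source $(s,u,x)$ for every cascade $s$, register $u$ and label $x$, and every source has an edge to the center.

Let $A_u^s$ be the set of all sources $(s,u,x)$. For a link $e=(u,v,f,g)$ with output length $\ell$, a vector $\xi\in\{0,1\}^\ell$ and a bit $\beta$, define
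$$B^s_{e,\xi,\beta}=\{(s,u,x):\langle\xi,f(x)\rangle=\beta\}\ \cup\ \{(s,v,y):\langle\xi,g(y)\rangle\ne\beta\},$$
with inner products modulo two. The sets $A_u^s$ and $B^s_{e,\xi,\beta}$ are the *unit sets* of cascade $s$. A satisfying labeling selects exactly one source from every unit set.

A *duel* $(s,A)\succ(s',B)$ consists of three samples:

1. Only $A$ is seeded, with cascade $s$, and the center joins $s$.
2. Only $B$ is seeded, with cascade $s'$, and the center joins $s'$.
3. Both sets are seeded, and the center joins $s$.

In each sample, exactly the seeded cascades pass at the center in step 1, and no other node changes status. The sample set $D$ consists of the following duels, where $u_0$ is a fixed register:
$$(s,A_u^s)\succ(s+1,B)\qquad\text{for all }s<S,\ \text{all }u,\ \text{and all unit sets }B\text{ of cascade }s+1;\tag{1}$$
$$\Big(S,\ \bigcup_uA_u^S\Big)\succ\Big(1,\ \bigcup_{u\ne u_0}A_u^1\Big).\tag{2}$$

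In the intended model, the duels (1) are ties. They force weights not to increase from one cascade to the next. Duel (2) bounds the total decrease, summed over all registers and cascades.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $S=S(Q)$ be any polynomial-time computable function with $2\le S(Q)\le10^{O(Q)}$. Given $Q$ and a sample set $D$ for $S$ cascades on a star, with $N\ge10^{Q-1}$ and $N,K\le10^{O(Q)}$, it is NP-hard to distinguish two cases:*

- *(Yes) A $Q$-digit model with positive thresholds generates $D$.*
- *(No) No model with at most $3Q+2\log S-c_1\log Q$ digits fits $D$.*

**Remark 1.** Lemma 2 of [Wang and Tong, 2022] asserts polynomial-time ERM within the finite-precision class. Under their assumption that $Q$ and $S$ are constants, this is true by exhaustive search over $N^{O(S10^Q)}$ candidates at each node. Theorem 1 shows that, unless $\mathrm P=\mathrm{NP}$, no method achieves it in time polynomial in $N$, $K$ and $10^Q$. Our instances have $Q=\Theta(\log N)$. This is the order of precision needed merely to give $N-1$ in-neighbors nonzero weights.

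### 3.3 Efficient ERM

For the upper bound, we solve a linear program, shrink cascade $s$ by the factor $1-s/(8SW)$, and round at random.

**Theorem 2.** *Suppose that a $Q$-digit model generates $D$. A zero-error randomized algorithm, with expected time polynomial in $N,S,K,Q$, finds a model that fits $D$ and has at most*
$$3Q+2\log S+\log\ln(8SNK)+6$$
*digits. Moreover:*

1. *If the generating model has positive thresholds, the output can be made to generate $D$.*
2. *If no tie occurs while $D$ is generated, and in particular if $S=1$, then $2Q+\log\ln(8SNK)+5$ digits suffice.*

On the instances of Theorem 1 we have $\log\ln(8SNK)=\log Q+O(1)$, so the two bounds differ by $O(\log Q)$ digits. Item 2 is the classical rounding bound. We include it to show that ties account for the whole additional $Q+2\log S$.

The positivity condition in item 1 cannot be dropped.

**Theorem 3.** *Let $S=2$ and let $C$ be any constant. It is NP-hard to distinguish sample sets generated by a $Q$-digit model from sample sets generated by no model with at most $CQ$ digits.*

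### 3.4 Generalization performance

The same threshold governs PAC learning with threshold models as hypotheses.

**Theorem 4.** *Let the target be a $Q$-digit model, and let the seed distribution be arbitrary.*

1. *Let $Q'$ be the first digit bound in Theorem 2. If $\epsilon K\ge S(N+M)(Q'+1)\ln10+\ln(1/\delta)$, the algorithm of Theorem 2 has generalization loss at most $\epsilon$ with probability at least $1-\delta$.*
2. *Let $S$ be as in Theorem 1. Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time polynomial in $N,10^Q,1/\epsilon$ achieves loss at most $\epsilon$ with probability $2/3$ using models with at most $3Q+2\log S-c_1\log Q$ digits.*

## 4 Further discussions

Efficient ERM for competitive threshold models needs about $3Q+2\log S$ digits in the worst case, and this many suffice. The lower bound concerns the representation of the learned model. It does not prevent efficient learning with unrestricted precision.

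Two questions remain. The first is to close the additive gap of $O(\log Q)$ digits, for which a constant average error in Lemma 1 would be a natural step. The second is the precision needed at constant accuracy, since item 2 of Theorem 4 uses an inverse-polynomial $\epsilon$.

## References

- E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *JACM*, 1998.
- L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.
- A. Bhaskara, A. T. Suresh and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689, 2015.
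- A. Borodin, Y. Filmus and J. Oren. Threshold models for competitive influence in social networks. *WINE*, 2010.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- A. Grønlund, K. G. Larsen and A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019.
- V. Guruswami, X. Ren and S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. *CCC*, 2024.
- V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.
- J. Kilian. A note on efficient zero-knowledge proofs and arguments. *STOC*, 1992.
- R. Merkle. A digital signature based on a conventional encryption function. *CRYPTO*, 1987.
- V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.
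- H. Narasimhan, D. Parkes and Y. Singer. Learnability of influence in networks. *NIPS*, 2015.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- L. Pitt and L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.
- P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 1987.
- Y. Wang and G. Tong. Learnability of competitive threshold models. *IJCAI*, 2022. arXiv:2205.03750.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

We use three published results.

**Fact 1** [Arora and Safra, 1998; Arora et al., 1998]. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.

**Fact 2** [Guruswami et al., 2009; their expander theorem with $\alpha=1$]. For $2\le k\le2^\ell$ and $0<\gamma<1$, there are $T=O((\ell\log_2k/\gamma)^2)$ maps $H_1,\dots,H_T$ from $\{0,1\}^\ell$ to a set of size at most $T^2k^2$ such that
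$$\sum_{\sigma\in[T]}|H_\sigma(X)|\ge(1-\gamma)T|X|\qquad\text{whenever }|X|\le k.$$
The maps are uniformly computable in time polynomial in $\ell$ and $T$.

**Fact 3** (see [Dinur, 2007]). On any number of vertices, one can construct in polynomial time a multigraph of bounded degree in which every cut has at least as many edges as its smaller side has vertices.

Below, $k$ is a power of two and $T^2\le k$. Hash values are therefore strings of $\kappa=3\log_2k$ bits, which we call *digests*. We call $\sigma$ a *key*. Let $\mathrm{gap}_k(\Psi)$ be the minimum, over $k$-mixtures, of the average link error of a system $\Psi$.

**Lemma 2.** *Let $\mu$ be a distribution on at most $k$ strings. For each key $\sigma$, let $\mathrm{dec}(z)$ be a preimage of $z$ under $H_\sigma$ of largest $\mu$-probability, or any string if there is no preimage. For a uniform key and an independent $Y\sim\mu$,*
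$$\Pr[\mathrm{dec}(H_\sigma(Y))\ne Y]\le\gamma.$$

*Proof.* Put $X_t=\{y:\mu(y)>t\}$. For a fixed key, the success probability is
$$\sum_z\max_{y:H_\sigma(y)=z}\mu(y)=\int_0^1|H_\sigma(X_t)|\,dt.$$
By Fact 2, its average over keys is at least $(1-\gamma)\int_0^1|X_t|\,dt=1-\gamma$. ∎

An *$(a,h)$-diagram* has vertices in layers $0,\dots,h$. The vertices of layer 0 are Boolean variables. Each vertex of layer $i\ge1$ has $a$ ordered children in layer $i-1$, and the descendants of each vertex form a tree. Different roots, that is, vertices of layer $h$, may share subtrees.

A *test* consists of a root $r$ and a clause on three variables below $r$, not necessarily distinct. It determines three paths $r=v_{j,h},v_{j,h-1},\dots,v_{j,0}$, for $j=1,2,3$.

**Lemma 3.** *Take an $(a,h)$-diagram, a list $\mathcal T$ of tests, and the maps of Fact 2 with $\ell=a\kappa$. One can construct a link system $\Psi$ of width $3a\kappa$ with $(4h+1)|\mathcal T|T^h$ links. Its circuits have size polynomial in $a,\kappa,T$, and the construction takes time polynomial in the input and output sizes. It has the following properties.*

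1. *If some assignment passes all tests, then $\Psi$ is satisfiable.*
2. *There are numbers $\Delta_t$, for $t\in\mathcal T$, with average at most $(4h+1)\,\mathrm{gap}_k(\Psi)+3h\gamma$. For each vertex $v$ of positive layer, there is a distribution $\nu_v$ on at most $k$ assignments to the variables below $v$. For every test $t$ with root $r$:*
   - *an assignment drawn from $\nu_r$ fails $t$ with probability at most $\Delta_t$;*
   - *if $v$ has positive layer and lies on a path of $t$, the marginal of $\nu_r$ below $v$ is within total variation distance $2\Delta_t$ of $\nu_v$.*

*Proof.* **Construction.** A *block* for a vertex is a tuple $Y$ containing one digest $Y[v']$ for each child $v'$. Let $\sigma=(\sigma_1,\dots,\sigma_h)$ range over $[T]^h$. There are two kinds of registers.

- For $v$ in layer $i\ge1$, the register $[v,\sigma_{<i}]$ holds a block for $v$. It is indexed only by $\sigma_1,\dots,\sigma_{i-1}$.
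- For a test $t$ and $i\in[h]$, the register $[t,i,\sigma]$ holds blocks $Y_{1,i},Y_{2,i},Y_{3,i}$ for the three path vertices in layer $i$.

For each pair $(t,\sigma)$, with $r$ the root of $t$, add the following $4h+1$ links.

- (a) For each $j$ and $i\ge1$, the block $Y_{j,i}$ equals the label of $[v_{j,i},\sigma_{<i}]$.
- (b) For each $2\le i\le h$, the triple $(Y_{j,i}[v_{j,i-1}])_j$ equals $(H_{\sigma_{i-1}}(Y_{j,i-1}))_j$.
- (c) The triple $(Y_{j,h})_j$ equals $(Y,Y,Y)$, where $Y$ is the label of $[r,\sigma_{<h}]$.
- (d) The clause, evaluated on the first bits of the digests $Y_{j,1}[v_{j,0}]$, equals 1. Here 1 is regarded as a constant function of the label of $[r,\sigma_{<h}]$.

**Property 1.** Given an assignment, let the digest of a variable be its value followed by zeros. Let the block of a vertex in layer $i$ list its children's digests, and let its own digest be the image of that block under $H_{\sigma_i}$. The block depends only on $\sigma_{<i}$. These blocks satisfy all links if the assignment passes all tests.

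**Property 2.** Take an optimal $k$-mixture. For given $\sigma$ and $v$ in layer $i$, let $\mu_v$ be the distribution of the register $[v,\sigma_{<i}]$. Let $\mathrm{dec}_v$ be its decoder for the key $\sigma_i$, and let $\phi_v$ be the failure probability of that decoder. Since $\mu_v$ does not depend on $\sigma_i$, Lemma 2 gives $\mathbb E_\sigma\phi_v\le\gamma$.

Let $\Delta_t$ be the sum of the errors of the links of $(t,\sigma)$ and of the $3h$ numbers $\phi_{v_{j,i}}$. Averaged over $t$ and $\sigma$, it satisfies the stated bound. Fix a $\sigma$ for which its average over $t$ does so.

Define a map $X_v$ from blocks to assignments below $v$. In layer 1, it reads the first bit of each digest. In higher layers, $X_v(Y)$ concatenates $X_{v'}(\mathrm{dec}_{v'}(Y[v']))$ over the children $v'$. Set $\nu_v=X_v(\mu_v)$, which is supported on at most $k$ assignments.

Fix a test $t$. The two distributions of any link can be coupled so that the link fails with probability equal to its error: couple the images optimally, then sample the labels conditionally on their images. Links (c) and (b) arrange the registers
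$$[r,\sigma_{<h}],\ [t,h,\sigma],\ \dots,\ [t,1,\sigma]$$
in a path. We may therefore glue their couplings into one joint distribution of $Y$ and all the $Y_{j,i}$.

Consider the event that (b), (c) and (d) hold and that every $Y_{j,i}$ is correctly decoded from its hash. The decoding of $Y_{j,i}$ fails with probability at most $\phi_{v_{j,i}}$ plus the error of its link (a). Link (d) fails with probability equal to its error. Thus the event has probability at least $1-\Delta_t$.

On this event, $Y_{j,h}=Y$, and decoding $Y_{j,i}[v_{j,i-1}]$ returns $Y_{j,i-1}$ for $i\ge2$. By downward induction, $X_r(Y)$ restricted to the variables below $v_{j,i}$ equals $X_{v_{j,i}}(Y_{j,i})$. Taking $i=1$ and using (d), we see that $X_r(Y)$ passes $t$. Finally, by link (a), the law of $X_{v_{j,i}}(Y_{j,i})$ is within $\Delta_t$ of $\nu_{v_{j,i}}$. The triangle inequality gives the bound $2\Delta_t$. ∎

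We now prove Lemma 1. Start with a formula from Fact 1 with $n$ clauses. Put $\lambda=\lceil\log_2n\rceil$ and $k=2^{C'\lambda}$, for an integer constant $C'$ chosen at the end. By repeating the list of clauses, we may assume that $n$ is large in terms of $C'$, and in particular that $\kappa\le\lambda^2$. All implied constants in the following three stages are then independent of $C'$.

**Stage 1: polylogarithmic width.** Place the variables at the leaves of one tree of arity $a=\lambda$ and height $h=O(\lambda/\log\lambda)$, padding with dummy variables. Use the clauses as tests and put $\gamma=\eta_0/(6h)$. Then $T=\lambda^{O(1)}$, so $T^2\le k$ and $T^h=n^{O(1)}$.

Lemma 3 gives a system $\Psi_1$ with $n^{O(1)}$ links, whose width and circuit sizes are $\lambda^{O(1)}$. It is satisfiable in the Yes case. In the No case, an assignment drawn from the root distribution violates at least an $\eta_0$ fraction of the clauses. Hence $\eta_0\le(4h+1)\,\mathrm{gap}_k(\Psi_1)+\eta_0/2$, and
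$$\mathrm{gap}_k(\Psi_1)\ge\eta_1:=\eta_0/(8h+2).$$

**Stage 2: logarithmic width.** For each link $e=(u,v,f,g)$ of $\Psi_1$, introduce variables $z_e$ for the gates of its circuits. Write a 3-CNF formula $\varphi_e(x_u,x_v,z_e)$ that some $z_e$ satisfies exactly when $f(x_u)=g(x_v)$. Include a tautological clause on a variable of $x_u$ and another on a variable of $x_v$. Pad so that all these formulas have $b$ clauses and all strings $x_u,z_e$ have $b$ bits, where $b=\lambda^{O(1)}$ is a power of three and $b\ge3$.

Build a complete ternary tree on each $x_u$ and on each $z_e$. For each link $e$, add a root $r_e$ whose children are the tops of the trees on $x_u$, $x_v$ and $z_e$. This is a $(3,h')$-diagram with $h'=O(\log\lambda)$. The tests at $r_e$ are the clauses of $\varphi_e$.

Apply Lemma 3 with $\gamma=\eta_1/(30bh')$. Again $T=\lambda^{O(1)}$, and now $T^{h'}\le n$. The resulting system $\Psi_2$ has width $9\kappa$ and has between $n$ and $n^{O(1)}$ links. It is satisfiable in the Yes case.

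In the No case, the distributions at the tops of the trees on the $x_u$ form a $k$-mixture $\nu$ for $\Psi_1$, once padding is dropped. Let $\Delta_e$ be the sum of $\Delta_t$ over the $b$ tests at $r_e$. Under $\nu_{r_e}$, the equation $f(x_u)=g(x_v)$ fails with probability at most $\Delta_e$. The marginals of $x_u$ and $x_v$ are each within $2\Delta_e$ of those of $\nu$. Thus $\mathrm{err}_\nu(e)\le5\Delta_e$. Averaging over $e$ gives
$$\eta_1\le5b(4h'+1)\,\mathrm{gap}_k(\Psi_2)+\eta_1/2,$$
so $\mathrm{gap}_k(\Psi_2)\ge\lambda^{-O(1)}$.

**Stage 3: bounded degree.** We use the expander replacement of Papadimitriou and Yannakakis [1991]. Replace each register by a cloud $U$ of copies, one for each incident link. Join the copies by equality links along the edges $E_U$ of the graph from Fact 3, omitting loops. Satisfiability is preserved and the degrees are bounded. The number $R$ of registers is twice the number of links of $\Psi_2$.

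For any mixture $\mu$ on the new system,
$$\sum_{i,j\in U}\mathrm{TV}(\mu_i,\mu_j)\le2|U|\sum_{ij\in E_U}\mathrm{TV}(\mu_i,\mu_j).$$
Indeed, Fact 3 gives this inequality for cut metrics, and every finite $\ell_1$ metric is a nonnegative combination of cut metrics. Hence some copy $i$ satisfies $\sum_j\mathrm{TV}(\mu_i,\mu_j)\le2\sum_{e\in E_U}\mathrm{err}_\mu(e)$.

Give the distribution of that copy to the original register. By the triangle inequality, the resulting mixture for $\Psi_2$ has at most twice the total error of $\mu$. In the No case, every $k$-mixture on the new system therefore has total error at least
$$R\,\mathrm{gap}_k(\Psi_2)/4\ge R\lambda^{-O(1)}.$$

Finally, $n\le R\le n^{c_0}$ for an absolute constant $c_0$. Choosing $C'=\lceil c_0C\rceil$ gives $k\ge R^C$ and width $27C'\lambda=O_C(\log R)$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 and set $Q=\lceil\log R\rceil$ and $S=S(Q)$. Since $S\le10^{O(Q)}$, the constant $C$ can be fixed in advance so that $R^C\ge(SR)^2$. Use the sample set of Section 3.2. The width is $O_C(\log R)$, so the construction takes polynomial time and meets the stated size bounds.

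**Yes case.** Take a satisfying labeling $x$. Give each source $(s,u,x_u)$ weight $10^{-Q}$ for cascade $s$, and set all other weights to zero. Each cascade has total weight $R\,10^{-Q}\le1$. Set the thresholds of the center to $10^{-Q}$ and those of the sources to 1.

Every unit set has weight $10^{-Q}$, so each duel (1) is a tie won by the smaller index. In duel (2), cascade $S$ wins by $10^{-Q}$. This model generates $D$.

**No case.** Let a $Q'$-digit model fit $D$, and multiply its parameters by $10^{Q'}$ to make them integers. Activation is permanent, so no unseeded source ever becomes active in a sample of $D$. The center therefore sees only the seeds.

In a duel $(s,A)\succ(s',B)$, the first two samples show that both sums reach their thresholds. The third then gives $w^s(A)\ge w^{s'}(B)$, with strict inequality if $s>s'$.

*Step 1: some cascade has little slack.* Define
$$m_u^s=w^s(A_u^s),\qquad\alpha_s=\min_um_u^s,\qquad\Sigma_s=\sum_um_u^s.$$
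By (1), every unit set of cascade $s+1$ has weight at most $\alpha_s$. In particular, $\rho_u^s:=\alpha_s-m_u^{s+1}\ge0$. By (2), $\Sigma_S>(R-1)\alpha_1$. Using $R\alpha_s\le\Sigma_s$ for $s\ge2$, we obtain
$$\sum_{s<S}\sum_u\rho_u^s=\sum_{s<S}(R\alpha_s-\Sigma_{s+1})\le R\alpha_1-\Sigma_S<\alpha_1.$$
Thus $\alpha_1>0$. We also have
$$\alpha_1\ge\dots\ge\alpha_{S-1}\ge\Sigma_S/R>\alpha_1/2.$$
Choose $s<S$ such that, with $\rho_u=\rho_u^s$,
$$\sum_u\rho_u<\frac{\alpha_1}{S-1}\le\alpha_s.\tag{3}$$
The last inequality holds because $s=1$ when $S=2$, and because $\alpha_s>\alpha_1/2$ when $S\ge3$.

Write $w=w^{s+1}$ and $m_u=m_u^{s+1}=\alpha_s-\rho_u$. By (3), $m_u>0$. Define
$$\mu_u(x)=w(\{(s+1,u,x)\})/m_u.$$
The weights are integers and $m_u\le\alpha_1$, so $\mu$ is an $\alpha_1$-mixture.

*Step 2: little slack forces small errors.* Fix a link $e=(u,v,f,g)$, and let $p=m_u\,f(\mu_u)$ and $q=m_v\,g(\mu_v)$ be the unnormalized images. The two sets $B^{s+1}_{e,\xi,0}$ and $B^{s+1}_{e,\xi,1}$ each have weight at most $\alpha_s$. Their weights add up to $m_u+m_v=2\alpha_s-\rho_u-\rho_v$. Hence, for every $\xi$,
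$$\Big|\sum_z(-1)^{\langle\xi,z\rangle}\big(p(z)-q(z)\big)\Big|=\big|w(B^{s+1}_{e,\xi,0})-w(B^{s+1}_{e,\xi,1})\big|\le\rho_u+\rho_v.$$
Parseval's identity gives $\|p-q\|_2\le\rho_u+\rho_v$. The vector $p-q$ has at most $2\alpha_1$ nonzero entries, so
$$\|p-q\|_1\le\sqrt{2\alpha_1}\,(\rho_u+\rho_v).$$

For nonnegative vectors $p,q$ with positive totals $m_u,m_v$,
$$\mathrm{TV}(p/m_u,\,q/m_v)\le\frac{\|p-q\|_1+|m_u-m_v|}{2\max(m_u,m_v)}\le\frac{\|p-q\|_1}{\max(m_u,m_v)}.\tag{4}$$
By (3), $\max(m_u,m_v)>\alpha_s/2>\alpha_1/4$. Each register lies in at most $d$ links, so (3) and (4) give
$$\sum_e\mathrm{err}_\mu(e)\le\frac{4\sqrt{2\alpha_1}}{\alpha_1}\cdot d\sum_u\rho_u\le\frac{4d\sqrt{2\alpha_1}}{S-1}.$$

*Step 3: conclusion.* Either $\alpha_1>R^C\ge(SR)^2$, or Lemma 1 bounds this total error below by $R/(\log_2R)^c$. In both cases,
$$\alpha_1\ge\frac{(S-1)^2R^2}{32d^2(\log_2R)^{2c}}.$$
The normalization of cascade 1 now gives
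$$10^{Q'}\ge\Sigma_1\ge R\alpha_1\ge\frac{S^2R^3}{128d^2(\log_2R)^{2c}}.$$
Since $R>10^{Q-1}$ and $\log_2R\le4Q$, we get $Q'\ge3Q+2\log S-2c\log Q-O(1)$. For large $R$, the theorem follows with $c_1=2c+1$. ∎

### A.3 Proof of Theorem 2

We treat each node separately and measure its parameters in units of $1/W$, where $W=10^Q$. The generating parameters are then integers.

An *event* is a sample together with a step before which the node is inactive. There are at most $NK$ events. Each one specifies the sets $A_1,\dots,A_S$ of active in-neighbors, the set $P$ of passing cascades, and a winner $s^*$ if $P\ne\emptyset$. By induction on the steps, it suffices to preserve the winner, or the absence of one, in every event.

**The linear program.** Try every $s_0\in[S]\cup\{\infty\}$ as the least index whose threshold is zero. Require $w^s\ge0$, total weight at most $W$ for each cascade, and $0\le\theta^s\le W$. If $s_0$ is finite, require $\theta^{s_0}=0$. For each event, with $\zeta^s=w^s(A_s)$, require
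$$\begin{aligned}
\zeta^s&\ge\theta^s&&\text{for }s\in P,\\
\zeta^s&\le\theta^s-1&&\text{for }s\notin P,\\
\zeta^{s^*}&\ge\zeta^s+1&&\text{for }s\in P,\ s<s^*,\\
\zeta^{s^*}&\ge\zeta^s&&\text{for }s\in P,\ s>s^*,\\
\zeta^{s^*}&\ge1&&\text{if }P\ne\emptyset\text{ and }s^*\ne s_0.
\end{aligned}$$
For the correct $s_0$, the generating model is feasible. For the last constraint, a winner $s^*<s_0$ has threshold at least 1, and a winner $s^*>s_0$ strictly beats $s_0$. Take any feasible solution for any $s_0$. A finite $s_0$ then belongs to $P$ in every event.

**Rounding.** Put $\eta=1/(8SW)$ and $J=S(NK+1)$. Let $\Lambda$ be the least power of ten that is at least $216\eta^{-2}\ln(4J)$. Independently round each coordinate of $(1-s\eta)w^s$ to an adjacent multiple of $1/\Lambda$, preserving its expectation. Call the result $\hat w^s$.

Consider the at most $J$ pairs $(s,A)$ in which $A$ is the set $A_s$ of an event or the whole in-neighborhood. Write $\zeta=w^s(A)$, $\hat\zeta=\hat w^s(A)$ and $\bar\zeta=\max(\zeta,1/8)$. We want
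$$|\hat\zeta-(1-s\eta)\zeta|\le\eta\bar\zeta/3.\tag{5}$$
After multiplication by $\Lambda$, the deviation is a sum of independent centered variables bounded by 1, with total variance at most $\Lambda\bar\zeta$. By Bernstein's inequality, (5) fails with probability at most
$$2\exp(-\eta^2\Lambda\bar\zeta/27)\le1/(2J).$$
Repeat the rounding until (5) holds for all the pairs. This takes at most two trials in expectation.

By (5), the total weight of each cascade remains at most $W$, and
$$|\hat\zeta-\zeta|\le S\eta W+\eta W/3\le1/6.\tag{6}$$
For $s\ne s_0$, put $\tau^s=\max(\theta^s,1)$, and let $\hat\theta^s$ be $\tau^s-1/2$ rounded up to a multiple of $1/\Lambda$. Then $\hat\theta^s\in[\tau^s-0.5,\ \tau^s-0.4]$. If $s_0$ is finite, keep $\hat\theta^{s_0}=0$.

**Correctness.** Fix an event. If $s\notin P$, then $s\ne s_0$ and $\hat\zeta^s\le\tau^s-5/6$, so $s$ still fails. The winner still passes, because either $s^*=s_0$ or $\hat\zeta^{s^*}\ge\tau^{s^*}-1/6$. A rival $s\in P$ with $s<s^*$ still has a strictly smaller sum, by (6).

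It remains to consider a rival $s\in P$ with $s>s^*$. If $\zeta^{s^*}\ge1/8$, then $\bar\zeta^s\le\zeta^{s^*}$, and (5) gives
$$\hat\zeta^s\le(1-s\eta+\eta/3)\,\zeta^{s^*}<(1-s^*\eta-\eta/3)\,\zeta^{s^*}\le\hat\zeta^{s^*}.$$
Otherwise $s^*=s_0$ and $\zeta^s<1/8$. Then $\hat\zeta^s<1/8+1/6<\hat\theta^s$, so the rival does not pass. The winner is preserved in both cases.

The output has $Q+\log\Lambda$ digits, and $\Lambda\le10^6S^2W^2\ln(8SNK)$. This proves the main bound.

**Item 1.** Take $s_0=\infty$ and add the constraints $\theta^s\ge1$. Every $s\in P$ now has $\hat\zeta^s\ge\tau^s-1/6$, so phase 1 is preserved as well.

**Item 2.** Without ties, we may require $\zeta^{s^*}\ge\zeta^s+1$ for all passing rivals. Then only (6) and the normalization are needed. Shrink every cascade by the same factor $1-\eta$, with $\eta=1/(8W)$, and use $\bar\zeta=W$ in (5). The same tail bound holds once $\Lambda\ge1728\,W\ln(4J)$. The least such power of ten is at most $10^5W\ln(8SNK)$. ∎

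### A.4 Proof of Theorem 3

Apply Lemma 1 with exponent $2C$, and put $Q=\lceil\log(R+1)\rceil$. Use the star of Section 3.2 with $S=2$ and one more source $o$. For a link $e=(u,v,f,g)$ and an output value $z$, let
$$F^s_{e,z}=\{(s,u,x):f(x)=z\},\qquad G^s_{e,z}=\{(s,v,y):g(y)=z\}.$$
In every sample, both cascades are recorded as passing at the center in step 1, and no source changes status. The samples are as follows, over all $u,x,e,z$.

| Seeds of cascade 1 | Seeds of cascade 2 | Winner |
|---|---|---|
| $\{(1,u,x)\}$ | $\{(2,u,x)\}$ | 1 |
| $F^1_{e,z}$ | $G^2_{e,z}$ | 1 |
| $G^1_{e,z}$ | $F^2_{e,z}$ | 1 |
| $A^1_u$ | $\{o\}$ | 1 |
| $\bigcup_uA^1_u$ | $\{o\}\cup\bigcup_uA^2_u$ | 2 |

**Yes case.** Use the weights from Appendix A.2, give $o$ weight $10^{-Q}$ for cascade 2, and set both thresholds of the center to zero. The sources keep threshold 1. The first four rows are ties, and cascade 2 strictly wins the last. This $Q$-digit model generates the samples.

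**No case.** Let a $Q'$-digit model generate the samples, and scale it to integers. Both cascades pass in every sample, so each row gives an inequality between the two sums. Put $\omega=w^2(\{o\})$ and $\rho_u=w^1(A_u^1)-w^2(A_u^2)$. The first, fourth and fifth rows give
$$\rho_u\ge0,\qquad w^1(A_u^1)\ge\omega>\sum_{u'}\rho_{u'}.$$

Let $\mu_u$ be the normalization of $w^1$ on $A_u^1$. For a link $e=(u,v,f,g)$, put $p(z)=w^1(F^1_{e,z})$ and $q(z)=w^1(G^1_{e,z})$. The second row gives
$$q(z)-p(z)\le w^1(G^1_{e,z})-w^2(G^2_{e,z}).$$
The right-hand sides are nonnegative by the first row, and they sum to $\rho_v$. The third row bounds $p(z)-q(z)$ in the same way. Hence $\|p-q\|_1\le\rho_u+\rho_v$, and (4) yields
$$\sum_e\mathrm{err}_\mu(e)\le\frac d\omega\sum_u\rho_u<d.$$

For large $R$, this is less than $R/(\log_2R)^c$. By Lemma 1, some $\mu_u$ is supported on more than $R^{2C}$ labels. Each of them has weight at least one, so $10^{Q'}>R^{2C}\ge10^{CQ}$. ∎

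### A.5 Proof of Theorem 4

For item 1, there are at most $10^{(Q'+1)S(N+M)}$ models with at most $Q'$ digits. A model with generalization loss above $\epsilon$ errs on a random sample with probability above $\epsilon$. It therefore fits $K$ independent samples with probability at most $e^{-\epsilon K}$. A union bound over the models proves the claim.

For item 2, we use the argument of Pitt and Valiant [1988]. Given an instance $D$ of Theorem 1, run the learner, within its time bound, on uniform draws from $D$ with $\epsilon=1/(4NSK)$. Accept if it returns a model that fits $D$ and meets the digit bound. This can be checked in polynomial time.

In the No case we never accept. In the Yes case, the draws are valid examples from a $Q$-digit model. Any model that does not fit $D$ has generalization loss at least $1/(2NSK)>\epsilon$, so we accept with probability at least $2/3$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
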